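# Optimizing Watermarks for Large Language Models under a Search Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Green-red watermarks trade the strength of a statistical test against the quality of the generated text. Wouters (2024) found the Pareto optimal watermarks among rules that rescale green and red probabilities one token at a time, under assumptions on the distribution of the text. We remove both the restriction and the assumptions. For an ideal hash and every language model, we determine the Pareto frontier of all watermarks that inspect $W$ green lists per token. The error per token vanishes as $W$ and the text length grow, uniformly over models. Green tokens turn out to be paid for with surprisal, of which a generator can save $\log W$ nats for later use. One explicit watermark attains this limit while reproducing any prescribed text distribution exactly. On stationary ergodic text of small entropy rate $\eta$, at unchanged log-perplexity, it raises the green fraction by order $\sqrt\eta$, whereas token-by-token watermarks raise it by $O(\eta)$.

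## 1. Introduction

A watermark allows text from a large language model (LLM) to be recognized afterwards. In the design of Kirchenbauer et al. (2023), a keyed hash of the preceding text colors each possible next token green or red. The generator favors green tokens, and the detector counts them. A larger count gives a stronger test, but may require worse text.

Wouters (2024) called this the *test-text trade-off* and posed it as a multi-objective optimization problem. His main theorem says that a threshold rule, OPT, is Pareto optimal for the expected green count against the expected log-perplexity. The theorem has three limitations.

- **The class of watermarks.** A competing watermark may not distinguish between green tokens, look ahead, or react to the running count. All three extensions are raised in that paper's discussion.
- **Prefix invariance.** The effect of the watermark on later prefixes is assumed to average out.
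- **Independence.** Optimality for the power of the test requires independent, identically distributed colors. That paper's experiments show that independence fails.

Gloaguen et al. (2026) have since solved the perplexity-constrained problem over all sampling rules for a single token. They name the restriction to the token level as a limitation.

At the level of whole sequences, computation becomes part of the trade-off, since an unconstrained generator could examine exponentially many texts. We therefore ask for the frontier at a given search budget.

**Our contribution.** We determine this frontier to first order, for both the green count and the power, with no assumption on the model (Theorem 1 and Corollary 2). The upper bound holds for every adaptive generator, even one that knows the whole model. It is matched by an explicit watermark, PILOT, which needs only the next-token probabilities of the desired text distribution. We identify the optimal text distribution for two broad families of models. We also show that OPT, like every token-by-token rule, falls strictly short of the frontier on models that satisfy all of Wouters's assumptions.

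## 2. Watermarks for LLMs

Fix a prompt; no constant below depends on it. The vocabulary $\mathcal V$ has size $N$, and the model is an arbitrary distribution $P$ on $\mathcal V^T$. Logarithms are natural, and $\operatorname{Ent}$ denotes Shannon entropy.

Each prefix $u$ has a green list $\mathcal G(u)\subset\mathcal V$ of size $\gamma N$, where $0<\gamma<1$. We treat the hash as *ideal*: the lists of distinct prefixes are independent and uniformly distributed. Sliding windows are considered in Section 3.3. The detector computes
$$N_g(v)=\sum_{t=1}^T \mathbf 1\{v_t\in\mathcal G(v_{<t})\}$$
and reports a watermark if $N_g\ge n^*$. For text written without the key, $N_g\sim\mathrm{BIN}(T,\gamma)$.

A **watermark with budget $W$** is any randomized algorithm that adaptively queries green lists, at most $WT$ of them in expectation, and outputs a text $V\in\mathcal V^T$. It may query any prefix and perform any other computation. We write $\tilde{\mathrm E}$ for expectation over the lists and the algorithm's own randomness.

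The **text law** $Q$ of a watermark is the distribution of $V$, averaged over the lists. It determines the expected log-perplexity,
$$\tilde{\mathrm E}[\log\mathrm{PPL}]=L(Q):=-\frac1T\sum_v Q(v)\log P(v).$$
Test quality is measured by $\tilde{\mathrm E}[N_g]$ or by the power $\pi_{n^*}=\tilde{\mathrm P}[N_g\ge n^*]$.

### 2.1 The OPT Watermark

Call a watermark *token-by-token* if it queries only the list of the prefix it has already output. Such a watermark has budget 1. It may treat green tokens differently from one another and may depend on the entire past.

OPT is of this kind. It computes the expected increase in surprisal per unit of probability moved to the green list. If this is below a threshold, it samples from the green list; otherwise it samples from the model.

## 3. Optimizing Watermarks

Put $D=\log(1/\gamma)$ and
$$d(r)=r\log\frac r\gamma+(1-r)\log\frac{1-r}{1-\gamma},\qquad \gamma\le r\le1 .$$
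Let $\rho:[0,D]\to[\gamma,1]$ be the inverse of $d$, extended by $\rho(x)=1$ for $x>D$. One can read $\rho(x)$ as the green fraction bought by $x$ nats per token.

For a vector $x$ and an interval $I$ of indices, write $x(I)=\sum_{t\in I}x_t$. Given a nonnegative vector $h$ and $R\ge0$, call $x$ **$(h,R)$-feasible** if
$$x(I)\le h(I)+R\,\mathbf 1\{1\notin I\}\qquad\text{for every interval } I. \tag{1}$$
Equivalently, the reserve defined by $r_0=0$ and $r_t=\min\{R,\ r_{t-1}+h_t-x_t\}$ never becomes negative. Here $h_t$ is income, $x_t$ is spending, and $R$ is the capacity of the reserve. Define
$$\varphi_R(h)=\max\Big\{\sum_{t=1}^T\rho(x_t):\ x\in[0,D]^T\text{ is }(h,R)\text{-feasible}\Big\}. \tag{2}$$
For a text law $Q$, the income is the surprisal $h_t(v)=-\log Q(v_t\mid v_{<t})$. We write $\varphi^Q_R(v)=\varphi_R(h(v))$. This quantity does not involve the key.

**Theorem 1.** *For each $\gamma$ there is a constant $C$ with the following property. Let $N$, $T$ and the distribution $Q$ on $\mathcal V^T$ be arbitrary. Put*
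$$R=\log W,\qquad b=\min\{R,\,TD\},\qquad \delta=C\Big(\frac{\log b}{b}\Big)^{1/4},$$
*and suppose $b\ge2$.*

*(a) Every watermark with budget $W$ and text law $Q$ satisfies*
$$\tilde{\mathrm E}\big[(N_g-\varphi_R^Q(V))_+\big]\le\delta T.$$

*(b) The watermark $\mathrm{PILOT}(Q,W)$ of Section 3.1 has budget $W$ and text law exactly $Q$. It evaluates at most $WT$ next-token distributions of $Q$ in expectation, and satisfies*
$$\tilde{\mathrm E}\big[(\varphi_R^Q(V)-N_g)_+\big]\le\delta T.$$

The proof is in Appendix A. The theorem covers budgets from a large constant to exponential in $T$. Taking $Q=P$ shows that PILOT is asymptotically the best distortion-free watermark of its budget on every individual model.

**Corollary 2 (Pareto frontier).** *Let $\lambda\ge\min_Q L(Q)$. Among watermarks with budget $W$ and $\tilde{\mathrm E}[\log\mathrm{PPL}]\le\lambda$, let $F$ be the supremum of $\tilde{\mathrm E}[N_g]$ and $\Pi$ the supremum of $\pi_{n^*}$. With suprema over $\{Q:L(Q)\le\lambda\}$,*
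$$\Big|F-\sup_Q \mathrm E_Q\big[\varphi_R^Q\big]\Big|\le\delta T,$$
$$\sup_Q Q\big[\varphi^Q_R\ge n^*+\sqrt\delta\,T\big]-\sqrt\delta\ \le\ \Pi\ \le\ \sup_Q Q\big[\varphi^Q_R\ge n^*-\sqrt\delta\,T\big]+\sqrt\delta .$$

This follows by applying Theorem 1 to each $Q$, with Markov's inequality for the power. The same argument works for any quality measure determined by $Q$, including the expected ROUGE score and the squared-surprisal objective in Wouters (2024).

### 3.1 The PILOT Watermark

Set
$$\varepsilon=\Big(\frac{\log b}{b}\Big)^{1/4},\qquad \ell=\lceil\varepsilon b\rceil,\qquad k=\lceil\varepsilon^{-3}\rceil,\qquad M=\big\lfloor 2^{-k-2}\gamma^{\ell}e^{b}\big\rfloor. \tag{3}$$
If $b$ is below a constant $b_0(\gamma)$, PILOT simply samples from $Q$. Otherwise it writes the text in *segments* of $k$ *blocks*, each of $\ell$ tokens. The last segment may have fewer blocks, and any tokens after the last full block are sampled from $Q$. All sampling is conditional on the preceding text.

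A *plan* is a vector of thresholds $\sigma=(c_1,\dots,c_k)\in\{0,\dots,\ell\}^k$. Put
$$\omega_i=\mathrm P[\mathrm{BIN}(\ell,\gamma)\ge c_i],\qquad a_i=\lceil1/\omega_i\rceil.$$
Appendix A.4 assigns a plan $\sigma(v)$ to each possible segment $v$ by solving a block version of (2) for its surprisals.

A *search* with plan $\sigma$ starts with $M$ empty candidates. In round $i$, each live candidate receives $a_i$ children. Each child extends its parent by an independently sampled block, and stays alive if that block has at least $c_i$ green tokens. After round $k$, a live candidate $v$ is *accepted* if $\sigma(v)=\sigma$.

PILOT produces a segment in four steps.

1. Sample a *pilot* segment $V'$ from $Q$ and set $\sigma=\sigma(V')$.
2. Run a search with the true green lists. Let $Z$ be the number of accepted candidates, counted with multiplicity.
3. Run a *mock* search with privately sampled lists. One line of descent carries the pilot, and the mock lists are conditioned on the pilot meeting every threshold. Let $Z'\ge1$ be the number accepted.
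4. With probability $\min\{1,Z/Z'\}$, output a uniformly chosen accepted candidate from step 2. Otherwise output the pilot.

Steps 3 and 4 make the text law exact. They amount to one step of the particle Metropolis–Hastings method of Andrieu et al. (2010), started in equilibrium by means of the mock lists.

### 3.2 Optimal Text Laws

Corollary 2 reduces the design problem to a key-independent choice of $Q$. We solve this in two cases. The remaining proofs are in Appendix B.

Call a model *prefix-invariant* if, at each position $t$, its next-token distribution is a permutation of a fixed vector $p_t$. The permutation may depend on the prefix. Wouters's first assumption is exact for these models.

**Corollary 3.** *Fix $N$, $\gamma$ and $\beta>0$. For a prefix-invariant model, the supremum of $\tilde{\mathrm E}[\beta N_g-T\log\mathrm{PPL}]$ over watermarks with budget $W$ equals*
$$\inf_{\tau_1,\dots,\tau_T>0}\Big\{\sum_{t}\tau_t\log\Big[(1-\gamma+\gamma e^{\beta/\tau_t})\sum_{v\in\mathcal V}p_t(v)^{1/\tau_t}\Big]+\log W\sum_{t<T}(\tau_{t+1}-\tau_t)_+\Big\} \tag{4}$$
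*up to $o(T)$ as $b\to\infty$, uniformly over these models. When the infimum is attained, PILOT achieves this value up to $o(T)$ with the text law that samples token $t$ at temperature $\tau_t$.*

The budget thus enters as a penalty on increases of the temperature.

For a general model, let $P_\tau$ be the distribution on $\mathcal V^T$ proportional to $P^{1/\tau}$.

**Corollary 4.** *Every watermark, of any budget, with $\tilde{\mathrm E}[\log\mathrm{PPL}]\le L(P_\tau)$ satisfies*
$$\tilde{\mathrm E}[N_g]\le T\rho(\operatorname{Ent}(P_\tau)/T).$$
*If the laws $P_\tau$ are the marginals of a stationary ergodic process of entropy rate $\eta$, then $\mathrm{PILOT}(P_\tau,W)$ has $\tilde{\mathrm E}[N_g]/T\to\rho(\eta)$ as $T\to\infty$ and then $W\to\infty$.*

The hypothesis holds at $\tau=1$ for every stationary ergodic model, and at every $\tau$ for i.i.d. models. So for stationary ergodic models, a distortion-free watermark is asymptotically optimal among all watermarks that do not increase log-perplexity.

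### 3.3 Sliding Windows

To limit the effect of edits, one usually hashes only the last few tokens. Suppose that distinct windows have independent lists, that a short prefix is its own window, and that the detector scores only the first occurrence of each window.

**Proposition 5.** *With windows of $k\ell+g=O((\log W)^{3/2})+g$ tokens, Theorem 1(b) holds for a variant of PILOT, with the additional error*
$$T\cdot Q[\text{some }g\text{-gram occurs twice}].$$
*The upper bound of Corollary 4 holds for every window length.*

If all next-token probabilities of $Q$ are at most $\kappa<1$, the probability of a repeat is at most $T^2\kappa^g$. Then $g=O(\log T)$ suffices.

## 4. Comparing the Test-Text Trade-off of Watermarks

### 4.1 Token-by-Token Watermarks

**Proposition 6.** *(a) For every model, a token-by-token watermark with $\tilde{\mathrm E}[\log\mathrm{PPL}]\le\lambda$ has $\tilde{\mathrm E}[N_g]/T\le\gamma+\lambda/\log2$.*

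*(b) Let $P$ be i.i.d., and suppose that $P_\tau$ has entropy rate $\eta\in(0,D)$. There is $c>0$, independent of $T$, such that every token-by-token watermark with $\tilde{\mathrm E}[\log\mathrm{PPL}]\le L(P_\tau)$ has $\tilde{\mathrm E}[N_g]/T\le\rho(\eta)-c$.*

Both of Wouters's assumptions hold exactly in the setting of (b). Even there, for a large constant budget and long texts, PILOT gains a positive fraction of green tokens over OPT and over the token-level optimum of Gloaguen et al. (2026) for these scores.

The relative gap is unbounded. Take a stationary ergodic model of entropy rate $\eta$, and allow no increase in log-perplexity. By (a), a token-by-token rule raises the limiting green fraction by at most $\eta/\log2$. By Corollary 4, the optimal increase is $\rho(\eta)-\gamma$, which is asymptotic to $\sqrt{2\gamma(1-\gamma)\eta}$ as $\eta\to0$.

The table gives limiting green fractions for i.i.d. models with $\gamma=1/4$, a large vocabulary and unchanged log-perplexity. The last column compares the false-positive exponents $d(r)$ at these fractions.

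| Next-token probabilities | Best token-by-token | Frontier $\rho(\eta)$ | Ratio of exponents |
|---|---|---|---|
| $(1/2,1/2)$ | $0.44$ | $0.81$ | $8.3$ |
| $(1/3,1/3,1/3)$ | $0.58$ | $0.94$ | $4.5$ |
| $(0.9,0.1)$ | $\le0.35$ | $0.63$ | $\ge13$ |
| $(0.99,0.01)$ | $\le0.26$ | $0.40$ | $\ge200$ |

### 4.2 The Effect of the Budget

Let the model alternate between $n$ tokens that are uniform on $\mathcal V$ and $n$ tokens that are forced. Take $N\ge\gamma^{-2}$ and $T$ a multiple of $2n$. All possible texts have the same perplexity, and a token-by-token watermark has green fraction at most $(1+\gamma)/2$.

For every $Q$ with $L(Q)<\infty$, a forced stretch has no income, so at most $R$ nats can be spent on it. For $Q=P$, one can spend $D$ on each free token and still save $\min\{R,nD\}$. Corollary 2 therefore gives
$$\Big|\frac FT-\frac{1+\rho(n^{-1}\log W)}{2}\Big|\le\delta .$$
For $r\in(\gamma,1)$, the budget needed to reach the green fraction $(1+r)/2$ is thus $W=e^{n\,d(r)+o(n)}$. The entropy rate alone does not determine the frontier.

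## 5. Related Work

The closest results are those of Wouters (2024) and Gloaguen et al. (2026). Cai et al. (2024) optimize a token-by-token green bias under a Kullback–Leibler constraint, and Tsur et al. (2025) optimize couplings for one token. Huang et al. (2023) and He et al. (2026) obtain sequence-level limits when the detector is also a design variable. Entropy bounds like the one in Corollary 4 are standard; Gao et al. (2026) combine such a bound with tempering.

Several watermarks search over more than one token. Examples are beam search in Kirchenbauer et al. (2023), selection among sampled continuations in Giboulot and Furon (2024), and token pairs in Chen et al. (2026). To our knowledge, matching bounds for every model at a given search budget have not been published.

Our tools come from other fields. Problem (2) is the allocation problem of an energy-harvesting transmitter with a finite battery (Tutuncuoglu and Yener, 2012). Its constraints on initial intervals are familiar from generalized random energy models (Bovier and Kurkova, 2004). Addario-Berry and Maillard (2020) located the threshold between polynomial and exponential search in the continuous random energy model. Our upper bound builds on their observation that an unexplored subtree is independent of the search so far. The lower bound uses the size-biased trees of Lyons et al. (1995).

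## 6. Conclusion and Discussion

For large budgets and long texts, the green count of an optimal watermark is given by problem (2), with a reserve of capacity $\log W$. This covers token-dependent shifts, lookahead and dependence on the running count, without assumptions on the model.

The result has limits. The error $\delta$ decays slowly, so the theorem gives no useful guarantee at small budgets, and we have run no experiments. Theorem 1(a) is proved for a hash of the whole prefix, not for sliding windows. For a general model, the best $Q$ in Corollary 2 may be hard to compute. Finally, the text law is an average over keys, so it does not control diversity under a fixed key.

## References

- Addario-Berry, L. and Maillard, P. (2020). The algorithmic hardness threshold for continuous random energy models. *Mathematical Statistics and Learning* 2.
- Andrieu, C., Doucet, A. and Holenstein, R. (2010). Particle Markov chain Monte Carlo methods. *J. R. Stat. Soc. B* 72.
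- Bovier, A. and Kurkova, I. (2004). Derrida's generalised random energy models 1 and 2. *Ann. Inst. H. Poincaré Probab. Statist.* 40.
- Cai, Z., Liu, S., Wang, H., Zhong, H. and Li, X. (2024). Towards better statistical understanding of watermarking LLMs. arXiv:2403.13027.
- Chen, R. et al. (2026). TTMark: Pairwise distortion-free watermarking beyond single-token entropy. arXiv:2609.36372.
- Gao, Z. et al. (2026). Watermarking post-trained language models on the entropy frontier. arXiv:2612.22262.
- Giboulot, E. and Furon, T. (2024). WaterMax: Breaking the LLM watermark detectability-robustness-quality trade-off. *NeurIPS*.
- Gloaguen, T., Staab, R., Jovanović, N. and Vechev, M. (2026). A unified framework for LLM watermarks. arXiv:2602.06754.
- He, H. et al. (2026). Fundamental limits of statistical watermarking for LLMs with fixed and optimizable common randomness. arXiv:2611.19305.
- Huang, B. et al. (2023). Towards optimal statistical watermarking. arXiv:2312.07930.
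- Kirchenbauer, J. et al. (2023). A watermark for large language models. *ICML*.
- Lyons, R., Pemantle, R. and Peres, Y. (1995). Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes. *Ann. Probab.* 23.
- McMillan, B. (1953). The basic theorems of information theory. *Ann. Math. Statist.* 24.
- Tsur, D. et al. (2025). Optimized couplings for watermarking large language models. arXiv:2505.08878.
- Tutuncuoglu, K. and Yener, A. (2012). Optimum transmission policies for battery limited energy harvesting nodes. *IEEE Trans. Wireless Commun.* 11.
- Wouters, B. (2024). Optimizing watermarks for large language models. *ICML*. arXiv:2312.17295.

## Appendix A. Proof of Theorem 1

Constants in $O(\cdot)$ depend only on $\gamma$. We may assume $b\ge b_0(\gamma)$, since otherwise a large $C$ makes $\delta\ge1$. From (3) and $b\le TD$,
$$\ell\le T,\qquad \ell=O(\varepsilon b)=O(\varepsilon T),\qquad k\log(\ell+1)=O(\varepsilon b),\qquad \frac{\log\ell}{\ell}=O(\varepsilon^2),\qquad k\ell\ge \frac b{\varepsilon^2}. \tag{5}$$

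### A.1 Intuitive argument

A continuation has green fractions $\rho(x_t)$ on an interval $I$ with probability about $e^{-x(I)}$. The generator can explore about $W$ prefixes at the start of $I$, or only one if $I$ begins the text. Each prefix has about $e^{h(I)}$ continuations. Hence (1) is necessary.

Conversely, take a population of about $W$ candidates. Selection reduces the number of distinct texts in it, and sampling increases that number. The reserve is roughly its logarithm, and the search succeeds as long as the reserve does not run out.

### A.2 The allocation problem

Let $m=\lfloor T/\ell\rfloor$, and let $H_i$ be the sum of $h$ over block $i$. For $y\in[0,\ell D]^m$ put $\operatorname{val}(y)=\sum_i\ell\rho(y_i/\ell)$. Let $\psi_R(H)$ be the maximum of $\operatorname{val}(y)$ over $(H,R)$-feasible $y$. We use the same notation for shorter vectors of blocks.

**Lemma 7.**

*(a) If $0\le y'\le y$, then $\operatorname{val}(y)-\operatorname{val}(y')\le\big(m\ell\sum_i(y_i-y_i')/2\big)^{1/2}$.*

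*(b) If $\Delta\ge0$, then $\psi_R(H+\Delta)\le\psi_R(H)+\big(m\ell\sum_i\Delta_i/2\big)^{1/2}$.*

*(c) If $0<R'\le R$, then $\varphi_R\le\varphi_{R'}+T(1-R'/R)$, and likewise for $\psi$.*

*(d) $\varphi_R(h)-\ell\le\psi_R(H)\le\varphi_R(h)+\ell+2T\ell D/R$.*

*Proof.* (a) The function $\rho$ is concave, and Pinsker's inequality gives $\rho(x)-\rho(0)\le\sqrt{x/2}$. Hence
$$\rho(x)-\rho(x')\le\sqrt{(x-x')/2}\qquad(x\ge x'\ge0). \tag{6}$$
Sum over blocks and apply Cauchy–Schwarz.

(b) Let $y$ be $(H+\Delta,R)$-feasible. Set $e_0=0$ and
$$z_i=\min\{y_i,\ e_{i-1}+\Delta_i\},\qquad e_i=e_{i-1}+\Delta_i-z_i,\qquad y'=y-z.$$
Then $\sum z_i\le\sum\Delta_i$. It suffices to check (1) for $y'$ on intervals $I$ whose last index $j$ has $y'_j>0$. For such an interval $e_j=0$, so $z(I)\ge\Delta(I)$ and $y'(I)\le y(I)-\Delta(I)$. Thus $y'$ is $(H,R)$-feasible, and (a) applies.

(c) Multiply a feasible vector by $\alpha=R'/R$ and use $\rho(\alpha x)\ge\alpha\rho(x)$.

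(d) For the first inequality, sum an optimal $x$ over each block and use Jensen's inequality. Fewer than $\ell$ tokens are left over.

For the second, take an optimal $y$ and spread $y_i$ evenly over block $i+1$, for each $i<m$. Spend nothing elsewhere. The value drops by at most $\ell$. An interval that starts in block $s$ and ends in block $j$ spends at most $y_{s-1}+\dots+y_{j-1}$, where $y_0=0$. It contains blocks $s+1,\dots,j-1$, and if it starts at token 1 it contains blocks $1,\dots,j-1$. The new vector is therefore $(h,R+2\ell D)$-feasible. Now apply (c). ∎

### A.3 Formal proof of the upper bound

We may let the watermark finish by querying the lists along its output. Its expected number of queries is then at most $2WT$.

If block $i$ of a text $v$ has $n_i$ green tokens, put
$$y_i(v)=\ell\,d(\max\{\gamma,n_i/\ell\}).$$
Then $N_g(v)\le\operatorname{val}(y(v))+\ell$. For fixed $v$ the $y_i(v)$ are independent. Moreover $\mathrm E[e^{y_i(v)}]\le\ell+1$, because each count $c>\gamma\ell$ has probability at most $e^{-\ell d(c/\ell)}$.

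Let $u$ be a prefix of $s$ blocks with $Q(u)>0$, and let $1\le j\le m-s$. Define
$$X(u,j)=(\ell+1)^{-j}\sum_{w\in\mathcal V^{j\ell}}Q(w\mid u)\exp\Big(\sum_{i=s+1}^{s+j}y_i(uw)\Big).$$
This variable has mean at most 1. It depends only on the lists in the region $\{uw:|w|<j\ell\}$.

Say that $(u,j)$ is *touched* if the watermark queries a list in this region. The watermark's behavior until its first such query is determined by its own randomness and the lists outside the region. Being touched is therefore independent of $X(u,j)$. Put
$$U_s=\sum_{j}j^{-3}\sum_{|u|=s\ell}X(u,j)\,\mathbf 1\{(u,j)\text{ is touched}\},\qquad 0\le s<m.$$
For a given $j$, one query touches at most $j$ pairs $(u,j)$. Hence
$$\sum_s\tilde{\mathrm E}[U_s]\le 2WT\sum_jj^{-2}\le4WT,\qquad \tilde{\mathrm E}[U_0]\le\sum_j j^{-3}<1.3. \tag{7}$$

Every pair $(u,j)$ with $u$ a prefix of the output $V$ is touched. Let $y$ and $H$ be the block vectors of $V$, and let $I=\{s+1,\dots,s+j\}$. Keeping only the term of $U_s$ that corresponds to $V$ and $j$ gives
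$$y(I)\le H(I)+j\log(\ell+1)+3\log j+\log U_s .$$
Put $\zeta_0=\log(1+U_0)$ and $\zeta_s=\log(1+U_s/W)$ for $s\ge1$. Since $3\log j\le2j$, the vector $y$ is $(H+\Delta,R)$-feasible with
$$\Delta_i=\log(\ell+1)+2+\zeta_{i-1}.$$
By (7), Jensen's inequality and $T\le2m\ell$,
$$\sum_s\tilde{\mathrm E}[\zeta_s]\le1+m\log(1+8\ell).$$
So $\sum_i\tilde{\mathrm E}[\Delta_i]=O(m\log\ell)$. Lemma 7(b) and (d) now give, for every outcome,
$$N_g(V)-\varphi_R^Q(V)\le2\ell+\frac{2T\ell D}{R}+\Big(\frac T2\sum_i\Delta_i\Big)^{1/2}.$$
The right side is nonnegative, and by (5) its mean is $O(\varepsilon T)$. This proves Theorem 1(a). ∎

### A.4 Formal proof of the lower bound

**Step 1: reduction to one segment.** Put
$$R'=\log M-5k\log(\ell+1)-\ell D.$$
By (3) and (5), $0<R'\le b$ and $b-R'=O(\varepsilon b)$. A capacity above $TD$ is irrelevant in (2), so $\varphi_R=\varphi_b$. Lemma 7(c) and (d) then give $\varphi_R(h)\le\psi_{R'}(H)+O(\varepsilon T)$.

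Restrict an $(H,R')$-feasible vector to a segment other than the first. It is feasible for that segment alone once $R'$ is added to the income of the segment's first block. By Lemma 7(b), removing this addition costs at most $\sqrt{k\ell b/2}$. There are at most $T/(k\ell)$ such segments, so by (5)
$$\varphi_R(h)\le\sum_{\text{segments }S}\psi_{R'}(H|_S)+O(\varepsilon T). \tag{8}$$

Different segments query prefixes of different lengths. Each segment therefore sees lists independent of the past. From now on we condition on the past and consider one segment. We write $Q$ for its conditional law, $k$ for its number of blocks, and $N_g$ for its green count. With $A=5k\log(\ell+1)$ we have $R'\le\log M-A-\ell D$, also for a short last segment.

It suffices to show that the segment has law $Q$, respects the budget, and satisfies
$$\tilde{\mathrm E}\big[(\psi_{R'}(H(V))-N_g)_+\big]\le\ell+O(\varepsilon k\ell). \tag{9}$$
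Indeed, by (3) and (5) the errors in (9) sum to $O(\varepsilon T)$ over all segments.

**Step 2: the plan of a segment.** Let $v$ have block surprisals $H$. Let $y$ be the maximizer for $\psi_{R'}(H)$, which is unique by strict concavity. Remove its first $A$ nats, defining $y'\le y$ by
$$y'_1+\dots+y'_j=(y_1+\dots+y_j-A)_+.$$
Set $c_1=0$. For $i<k$, let $c_{i+1}$ be the largest $c\in\{0,\dots,\ell\}$ with $\mathrm P[\mathrm{BIN}(\ell,\gamma)\ge c]\ge e^{-y_i'}$. This defines $\sigma(v)$.

Put $x_i=-\log\omega_i$ and $x_{k+1}=0$. Then $x_1=0$ and $x_{i+1}\le y_i'\le y_i\le\ell D$. Feasibility of $y$ gives
$$\sum_{i=1}^{j+1}x_i\le\Big(\sum_{i=1}^jH_i-A\Big)_+\qquad(0\le j\le k), \tag{10}$$
$$\sum_{i=s+1}^{j+1}x_i\le\sum_{i=s+1}^jH_i+\log M-A\qquad(1\le s\le j\le k). \tag{11}$$

Next we bound the thresholds from below. Let
$$r=\rho\big((y_i'-\log(\ell+1))_+/\ell\big),\qquad c=\lfloor r\ell\rfloor.$$
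If $c>\gamma\ell$, the standard bound $\mathrm P[\mathrm{BIN}(\ell,\gamma)=c]\ge e^{-\ell d(c/\ell)}/(\ell+1)$ shows that $c_{i+1}\ge c$. In every case $\max\{c_{i+1},\gamma\ell\}\ge r\ell-1$. By (6) and Lemma 7(a),
$$\sum_{i=1}^k\max\{c_i,\gamma\ell\}\ge\psi_{R'}(H)-\ell-O\big(k\sqrt{\ell\log\ell}\big). \tag{12}$$

**Step 3: the text law is exact.** Fix a plan $\sigma$ with $q_\sigma=Q[\sigma(V)=\sigma]>0$. For the analysis, let dead candidates have children too. The candidates then form a fixed forest with $M\prod_i a_i$ leaves, and the text of each leaf has law $Q$.

Given all the texts, any one leaf meets its thresholds with probability $\prod_i\omega_i$. Thus
$$\mathrm E[Z]=\mu q_\sigma,\qquad \mu=M\prod_ia_i\omega_i .$$

Condition on a fixed leaf $J$ being accepted. Its text then has law $Q(\cdot\mid\sigma(V)=\sigma)$. Given that text, the other texts keep their original conditional law, and the lists are conditioned only on $J$ meeting its thresholds. This is exactly the mock search, with $J$ carrying the pilot. By symmetry among the leaves, $Z'$ has the size-biased law of $Z$.

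Let $f$ be any function of the text and the colors of a leaf. Take two independent unconditioned searches, with accepted counts $Z_1,Z_2$. Let $f_1,f_2$ be the sums of $f$ over their accepted leaves. Call it a *switch* when PILOT outputs a candidate from the true search. With $0/0=0$,
$$\mathrm E[f(\text{output});\ \text{switch}\mid\sigma]=\frac1{\mathrm E[Z]}\,\mathrm E\Big[\frac{f_1}{Z_1}\min\{Z_1,Z_2\}\Big],$$
$$\mathrm E[f(\text{pilot});\ \text{switch}\mid\sigma]=\frac1{\mathrm E[Z]}\,\mathrm E\Big[\frac{f_2}{Z_2}\min\{Z_1,Z_2\}\Big]. \tag{13}$$
Here the output carries its true colors and the pilot its mock colors. The two right sides are equal by symmetry.

Without a switch, the output text is the pilot. Taking $f$ to depend only on the text shows that the output and the pilot have the same law, namely $Q$.

**Step 4: a switch is likely.** We bound $\mathrm E[Z']$. Condition on the pilot $v$, with block surprisals $H$. Classify each leaf by two numbers $0\le s\le j\le k$:

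- $s$ is the number of rounds in which it shares its ancestor with $J$;
- $j$ is the number of initial blocks on which its text agrees with $v$.

For $s\ge1$ there are at most $\prod_{i>s}a_i$ leaves with that value of $s$. For $s=0$ there are at most $M\prod_i a_i$. Given $s$, a leaf agrees with $v$ through block $j$ with probability $\exp(-\sum_{i=s+1}^jH_i)$.

A leaf that leaves $v$ in block $j+1$ uses, from block $j+2$ on, only lists that $v$ does not use. Given the texts, it therefore survives with probability at most $\prod_{i\ge j+2}\omega_i$.

For $s\ge1$, the class $(s,j)$ thus contributes at most
$$\Big(\prod_{i>s}a_i\omega_i\Big)\exp\Big(\sum_{i=s+1}^{j+1}x_i-\sum_{i=s+1}^jH_i\Big)\le\frac\mu M\cdot Me^{-A}=\mu e^{-A}$$
to $\mathrm E[Z']$, by (11) and $a_i\omega_i\ge1$. This includes $J$ itself, for which $s=j=k$.

For $s=0$ and $x_1+\dots+x_{j+1}>0$, inequality (10) gives the same bound $\mu e^{-A}$.

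In the remaining classes, $s=0$ and $\omega_i=1$ for all $i\le j+1$. These leaves survive with probability at most $\prod_i\omega_i$. A leaf with $s=0$ has a text independent of $v$, whose plan is $\sigma$ with probability $q_\sigma$. These classes together contribute at most $\mu q_\sigma$.

There are at most $(k+1)^2$ classes, so
$$\frac{\operatorname{Var}Z}{(\mathrm E Z)^2}=\frac{\mathrm E[Z']}{\mathrm E[Z]}-1\le\frac{(k+1)^2e^{-A}}{q_\sigma}. \tag{14}$$
By (13) with $f=1$, the probability of no switch given $\sigma$ is
$$\frac{\mathrm E|Z_1-Z_2|}{2\,\mathrm E[Z]}\le\frac{(k+1)e^{-A/2}}{\sqrt{q_\sigma}}.$$
There are at most $(\ell+1)^k$ plans, so $\sum_\sigma\sqrt{q_\sigma}\le(\ell+1)^{k/2}$. Averaging over $\sigma$ and using $k+1\le(\ell+1)^k$,
$$\tilde{\mathrm P}[\text{no switch}]\le(k+1)e^{-A/2}(\ell+1)^{k/2}\le(\ell+1)^{-k}. \tag{15}$$

**Step 5: the green count.** The pilot's mock count $n_i$ in block $i$ is binomial, conditioned to be at least $c_i$. It stochastically dominates $\mathrm{BIN}(\ell,\gamma)$, so
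$$\mathrm E\big[(\max\{c_i,\gamma\ell\}-n_i)_+\big]\le\sqrt\ell/2.$$
Apply (13) with $f=\sum_i(\max\{c_i,\gamma\ell\}-n_i)_+$. On a switch, the output's expected shortfall from the left side of (12) is at most $k\sqrt\ell/2$. By (15), the absence of a switch contributes at most $k\ell(\ell+1)^{-k}\le k$. The output always has plan $\sigma$, so (12) and (5) give (9).

**Step 6: the budget.** We have $a_i\omega_i\le2$ and $a_i\le2\gamma^{-\ell}$. Each round of the true search therefore creates at most $M2^k\gamma^{-\ell}\le W/4$ children in expectation. Each child requires $\ell$ list queries and $\ell$ evaluations of $Q$.

For the mock search, repeat the count of Step 4 on the forest truncated after round $i$, omitting the condition on the plan. The expected number of live candidates is at most
$$\big(1+(k+1)^2e^{-A}\big)\,M\prod_{i'\le i}a_{i'}\omega_{i'},$$
which is at most twice the number in the true search. The mock search makes no true list queries.

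The pilot costs one evaluation per token. In total there are at most $W/4$ list queries and $1+3W/4\le W$ evaluations of $Q$ per token, in expectation. Together with (8) and (9), this proves Theorem 1(b). ∎

## Appendix B. Remaining Proofs

### B.1 Corollary 3

Let $\bar F$ be the maximum of
$$\sum_t\Big[\beta\rho(x_t)+\sum_vq_t(v)\log p_t(v)\Big]$$
over distributions $q_t$ on the support of $p_t$ and vectors $x\in[0,D]^T$ that are $((\operatorname{Ent}(q_t))_t,R)$-feasible.

*Upper bound.* Consider a watermark with finite log-perplexity. Let $q_t$ be the marginal law of its $t$-th token after undoing the permutation. Conditioning reduces entropy, so $\mathrm E_Q[h_t]\le\operatorname{Ent}(q_t)$. The function $\varphi_R$ is concave and nondecreasing in $h$. Theorem 1(a) and Jensen's inequality bound the watermark's objective by $\bar F+\beta\delta T$.

*Lower bound.* Let $Q$ draw the relabeled tokens independently from the optimal $q_t$. The $h_t$ are independent, with variances bounded in terms of $N$. Hence $\mathrm E|H_i-\mathrm EH_i|=O_N(\sqrt\ell)$. Lemma 7(b) and (d) give
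$$\mathrm E[\varphi_R(h)]\ge\varphi_R(\mathrm Eh)-O_N\big(T(\varepsilon+\ell^{-1/4})\big).$$
By Theorem 1(b), PILOT achieves $\bar F-o(T)$.

*Duality.* The program defining $\bar F$ is concave on a compact convex domain. By the minimax theorem, it equals its Lagrangian dual. Give the constraint for the interval $I$ a multiplier $\nu_I\ge0$, and put $\tau_t=\sum_{I\ni t}\nu_I$. The Lagrangian separates over $t$, with
$$\max_x\{\beta\rho(x)-\tau x\}=\tau\log(1-\gamma+\gamma e^{\beta/\tau}),$$
$$\max_q\Big\{\tau\operatorname{Ent}(q)+\sum_v q(v)\log p_t(v)\Big\}=\tau\log\sum_vp_t(v)^{1/\tau}.$$
The remaining term is $R\sum_{I\not\ni1}\nu_I$. It is at least $R\sum_t(\tau_{t+1}-\tau_t)_+$, with equality when $\nu$ is obtained from the components of the superlevel sets of $\tau$. By continuity we may restrict to $\tau_t>0$, which gives (4).

If the infimum is attained, a primal optimum maximizes the Lagrangian at the minimizing $\tau$. Hence $q_t\propto p_t^{1/\tau_t}$. ∎

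### B.2 Corollary 4

For $\theta\ge0$,
$$\tilde{\mathrm E}\big[Q(V)e^{\theta N_g(V)}\big]\le\sum_vQ(v)\,\mathrm E\big[e^{\theta N_g(v)}\big]\le(1-\gamma+\gamma e^\theta)^T. \tag{16}$$
Jensen's inequality and optimization over $\theta$ give $\tilde{\mathrm E}[N_g]\le T\rho(\operatorname{Ent}(Q)/T)$. If $L(Q)\le L(P_\tau)$, then
$$\operatorname{Ent}(Q)\le\mathrm E_Q[-\log P_\tau]\le\operatorname{Ent}(P_\tau).$$
This proves the upper bound.

Now let $Q=P_\tau$ be stationary and ergodic, and let $h_t^\infty$ be the surprisal of token $t$ given the infinite past. As in McMillan's (1953) theorem, $\mathrm E|h_t-h_t^\infty|\to0$, and $(h_t^\infty)$ is stationary and ergodic with mean $\eta$. The $L^1$ ergodic theorem gives
$$\lim_{\ell\to\infty}\limsup_{T\to\infty}\frac1T\sum_i\mathrm E|H_i-\ell\eta|=0 .$$
The constant vector $y_i=\ell\min\{\eta,D\}$ is feasible for the income $H_i+|H_i-\ell\eta|$. Lemma 7(b) and (d), followed by Theorem 1(b), complete the proof. ∎

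### B.3 Proposition 5

Run PILOT until, at the start of a segment, the text contains a repeated $g$-gram. From then on, sample from $Q$ without using the lists.

Until that time, distinct queried prefixes have distinct windows. This is clear if one of them is shorter than the window. Two prefixes of equal length belong to the same segment, so they differ within their last $k\ell$ tokens. Two full windows of prefixes of different lengths begin with $g$-grams at different positions of the text already output, and these $g$-grams differ.

Every segment that uses the lists therefore sees fresh independent ones, so the text law is still $Q$. The run can be coupled with a run under the ideal hash so that text and score agree whenever no $g$-gram repeats. This gives the stated error.

For any window length, the score of a fixed text is a sum of at most $T$ independent Bernoulli$(\gamma)$ variables. Hence (16) remains valid. ∎

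### B.4 Proposition 6 and the table

(a) Let $v_t^*$ be a most likely token given the prefix. The current list is independent of the past, so $v_t^*$ is green with probability $\gamma$. Therefore
$$\tilde{\mathrm P}[V_t\text{ is green}]\le\gamma+\tilde{\mathrm P}[V_t\ne v_t^*]. \tag{17}$$
Any other token has surprisal at least $\log2$ under $P$. Summing over $t$ proves (a).

(b) Average the joint law of the current list and token over $t$. This gives a pair $(G,X)$ with $G$ uniform and $\mathrm E[-\log p(X)]\le L(P_\tau)$, where $p$ is the next-token distribution of $P$. Such joint laws form a compact set that does not depend on $T$. It therefore suffices to exclude $r:=\mathrm P[X\in G]\ge\rho(\eta)$.

In that case, data processing and the entropy bound of B.2 give
$$\eta\le d(r)\le I(G;X)\le\operatorname{Ent}(X)\le\eta,$$
where $I$ is mutual information. All these are then equalities. So $r<1$, and $X$ is a nonconstant function of $G$.

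Equality in data processing forces the density of $(G,X)$ with respect to the product of its marginals to equal $r/\gamma$ on $\{X\in G\}$ and $(1-r)/(1-\gamma)$ elsewhere. Both values are positive, so every list occurs with every value of $X$. This is a contradiction. ∎

In the first two rows of the table, all $n$ possible tokens have the same surprisal. The best token-by-token rule picks a green one whenever there is one, which has probability tending to $1-(3/4)^n$ as $N\to\infty$. In the last two rows, the perplexity constraint bounds the expected frequency of the rarer token by its probability under $P$, and (17) gives the stated bounds.
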